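# Pathwise Nash Regret in Linear Bandits: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash regret compares the optimal mean reward $\mu^*$ with the geometric mean of the expected rewards that a bandit algorithm delivers. We study a stronger, pathwise version, in which each round is valued conditionally on the past and the expectation is taken after the geometric mean. For linear bandits with $K$ arms in dimension $d$, horizon $T$, and non-negative $\nu$-sub-Poisson rewards, we prove that the minimax pathwise Nash regret is

$$\Theta\left(\min\left\{\mu^*,\ \sqrt{\frac{\nu\mu^*\,d\,\min\{d,\log(eK/d)\}}{T}}+\frac{(\mu^*+\nu)\,d\log d}{T}\right\}\right).$$

The constants are universal, and the result holds for all $2\le d\le K\le\infty$ and all $T,\nu,\mu^*$. The upper bound applies to the usual Nash regret and improves both guarantees of Sawarni, Pal and Barman. On convex arm sets it also holds for the geometric mean of the means of the arms actually pulled, an objective that is unattainable on general arm sets. The main new tool is a warm start that combines clipped linear estimators with greedy search.

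## 1 Introduction

When the rounds of a bandit problem correspond to people, such as the patients in a trial, the total reward is an incomplete measure of performance. Nash regret [BKMS23] instead scores an algorithm by its Nash social welfare, the geometric mean of the values received in the $T$ rounds. Under this measure, a very poor round is hard to compensate for.

Sawarni, Pal and Barman [SPB23] brought Nash regret to linear bandits. For $K$ arms and $\nu$-sub-Poisson rewards, their main theorem gives

$$\mathrm{NR}_T=O\left(\beta\sqrt{d\nu/T}\,\log(TK)\right),\qquad \beta=\max\{1,\mu^*\log d\}. \tag{1}$$

For infinitely many arms they obtain $O(\beta d^{5/4}\sqrt{\nu/T}\log T)$. Sarkar, Pandey and Ray Chowdhury [SPR26] later proved $O(\sigma d\log T/\sqrt T)$ for $\sigma$-sub-Gaussian rewards.

These bounds value each agent before the process begins, by averaging over all possible histories. A patient, however, arrives after one particular history and faces the lottery over treatments offered at that moment. We value each agent by that lottery and measure the Nash welfare along the realized run. This *pathwise* Nash regret is never smaller than the usual one, and we determine its minimax rate.

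### 1.1 Our Contributions and Techniques

Write $H=d\min\{d,\log(eK/d)\}$. Our algorithm, AnchorNash, has pathwise Nash regret

$$O\left(\sqrt{\frac{\nu\mu^*H}{T}}+\frac{(\mu^*+\nu)d\log d}{T}\right) \tag{2}$$

on every compact arm set (Theorem 1). Both terms are necessary (Theorem 3). On convex arm sets the same bound holds without any lotteries (Theorem 2).

For the usual Nash regret, (2) has the following consequences.

- In the leading term, the factor $\beta\log(TK)$ of (1) becomes $\sqrt{\mu^*\log(eK/d)}$. The bound is no worse than (1), up to constants, whenever the initial stage of the algorithm in [SPB23] has at least $d$ rounds, which their analysis requires.
- For rewards in $[0,1]$ and arbitrary arm sets, the bound is $O(d\sqrt{\mu^*/T})$. This improves on [SPR26] by the factor $\log T/\sqrt{\mu^*}$. Their model also permits negative rewards, which ours does not.
- The bound is minimax optimal whenever its first term dominates. If $\mu^*\le\nu$ and $K\ge d^2$, it is optimal for every horizon.

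The difficulty lies in the early rounds. Certifying that an arm is good takes about $(\nu/\mu^*)H$ rounds in the worst case, while a fixed lottery may secure only about $\mu^*/d$ per round. Relying on a fixed lottery throughout would cost an extra factor $\log d$. We instead improve the lottery well before anything can be certified, using a dichotomy on a spanning set of $O(d)$ arms. If the high-reward arms of this set have large total mean, greedy search finds good reward quickly. If they do not, a linear estimator with clipped coefficients has small bias and small variance, and it locates a good arm.

The second part of the algorithm obtains $\log(eK/d)$ by tolerating about $d$ badly estimated arms, which it passes to a multi-armed routine.

### 1.2 Other Related Work

For average regret, the rate $\sqrt{d\log K/T}$ is classical [BCK12], and Wang [Wan26] recently obtained $O(d/\sqrt T)$ on all compact arm sets. The lower bounds of [LWZ19] use arm sets that change over time. A logarithm of a ratio, like our $\log(eK/d)$, appears in adversarial bandits with expert advice [Kal14, CIM25]. Our lower bound borrows from that literature the device of hiding one special block among many.

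Several ingredients of the algorithm have precedents. Mixing exploration with a lottery of value $\Omega(\mu^*/d)$ is due to [SPB23], and pairing it with a learned anchor appears in [SDR26]. Part I uses a data-dependent stopping rule, as in [SPR26], and stage-dependent confidence levels, as in [AO10, Wan26]. The effectiveness of greedy search when many arms are good was studied in [BHJK20]. Gap-weighted spanners appear in [ZFLM22], and the analysis of our index rule follows the pattern of MOSS [AB09].

*Alternative Regret Formulations.* The expected geometric mean of the means of the pulled arms admits no general guarantee, because one pull of a zero-mean arm makes it vanish [BKMS23, SPB23]. Ghosh [Gho26] gives trajectory-wise bounds for multi-armed bandits under a positive lower bound on the means. We need no such assumption.

## 2 Problem Formulation and Preliminaries

The arm set $\mathcal X\subset\mathbb R^d$ is compact and $d\ge2$. Each pull of $x$ returns an independent non-negative reward from a fixed distribution with mean $\mu(x)=\langle x,\theta^*\rangle$. Let $x^*$ be an optimal arm, $\mu^*=\mu(x^*)>0$, and $\Delta(x)=\mu^*-\mu(x)$. Set

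$$K=\max\{|\mathcal X|,d\},\qquad \ell=\min\{d,\log(eK/d)\},\qquad H=d\ell,\qquad \kappa=\nu/\mu^*.$$

If $\ell<d$, then $K=de^{\ell-1}$. The algorithm knows $\mathcal X$, $T$ and $\nu$, but not $\mu^*$. The letters $C,c$ denote positive universal constants that may change from line to line.

In round $t$ the algorithm uses its history and internal randomness to choose a *lottery* $p_t$, a finitely supported distribution on arms. It pulls $X_t\sim p_t$ and observes the arm and its reward. We extend affine functions to lotteries by averaging, and write $v_t=\mu(p_t)$. The average, Nash and pathwise Nash regrets are

$$\mathrm{AR}_T=\mu^*-\frac1T\sum_{t}\mathbb E v_t,\qquad \mathrm{NR}_T=\mu^*-\prod_{t}(\mathbb E v_t)^{1/T},\qquad \mathrm{PNR}_T=\mu^*-\mathbb E\prod_{t}v_t^{1/T}.$$

Since $\mathbb Ev_t=\mathbb E\mu(X_t)$, the second definition agrees with [SPB23]. The AM–GM and Hölder inequalities give $\mathrm{AR}_T\le\mathrm{NR}_T\le\mathrm{PNR}_T\le\mu^*$.

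### 2.1 Sub-Poisson Rewards

As in [SPB23], each reward $r$ with mean $m$ is assumed to be *$\nu$-sub-Poisson*:

$$\log\mathbb Ee^{\lambda r}\le \frac m\nu\,(e^{\nu\lambda}-1)\quad\text{for all }\lambda\in\mathbb R.$$

Examples are variables in $[0,\nu]$, non-negative constants, and $\nu$ times a Poisson variable. The condition implies $\mathrm{Var}(r)\le\nu m$. By convexity of the exponential, $r/2$ is also $\nu$-sub-Poisson.

**Lemma 1.** Let $r_j$ be independent $\nu$-sub-Poisson variables with means $m_j$.

(a) If real coefficients $c_j$ satisfy $|c_j|\le\gamma$ and $\sum_j c_j^2m_j\le V$, then for $u>0$,

$$\mathbb P\Big\{\Big|\sum_jc_j(r_j-m_j)\Big|>2\sqrt{\nu Vu}+\nu\gamma u\Big\}\le2e^{-u}.$$

(b) Suppose all means equal $m>0$, and let $R_j=r_1+\dots+r_j$. For $u,B>0$,

$$\mathbb P\{\exists j: R_j\le j(m-u)-B\}\le e^{-2uB/(\nu m)}.$$

In particular, $\mathbb P\{\exists j\ge k:R_j\le jm/2\}\le e^{-km/(8\nu)}$.

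*Proof.* (a) Since $e^y-1-y\le y^2$ on $[-1,1]$, the centered sum has log moment generating function at most $\nu V\lambda^2$ for $|\lambda|\le1/(\nu\gamma)$. Apply the Chernoff bound with $|\lambda|=\min\{\sqrt{u/(\nu V)},1/(\nu\gamma)\}$.

(b) For $\lambda\ge0$ we have $\mathbb Ee^{\lambda(m-r_j)}\le e^{\nu m\lambda^2/2}$. Hence $\exp(\lambda(j(m-u)-R_j))$ is a supermartingale for $\lambda=2u/(\nu m)$, and Ville's inequality applies. For the last claim take $u=m/4$ and $B=km/4$. ∎

We also use the standard fact that, in dimension at most $3d$, the unit sphere has a $\frac12$-net $\mathcal N$ with

$$|\mathcal N|\le5^{3d}\le e^{5d},\qquad |y|\le2\max_{\alpha\in\mathcal N}\langle\alpha,y\rangle\ \text{ for all }y. \tag{3}$$

Here $|y|$ is the Euclidean norm.

### 2.2 Volumetric Spanners

The following is a weighted form of the volumetric spanners of [HKM14], with the local-search proof of [BMV23].

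**Lemma 2.** For any weights $w:\mathcal X\to(0,1]$ there are a set $S\subseteq\mathcal X$ with $|S|\le3d$ and affine functions $a_s$, $s\in S$, such that for every $x\in\mathcal X$ and every affine $f$,

$$f(x)=\sum_{s\in S}a_s(x)f(s),\qquad \sum_{s\in S}\frac{a_s(x)^2}{w(s)}\le\frac1{w(x)}.$$

*Proof.* Put $y_x=\sqrt{w(x)}\,(x,1)$ and work in the span of these vectors, which has dimension $r\le d+1$. For a spanning set $S$, let $V=\sum_{s\in S}y_sy_s^\top$ and $\tau_x=y_x^\top V^{-1}y_x$. Then $\tau_s\le1$ for $s\in S$, and $\sum_s\tau_s=r$.

If $|\mathcal X|\le2r$, take $S=\mathcal X$. Otherwise start from a spanning set of size $2r$, and swap single elements as long as a swap multiplies $\det V$ by more than $1+1/(2r)$. The determinant is bounded, so the search terminates. At termination, for $x\notin S$ and $s\in S$,

$$(1+\tau_x)(1-\tau_s)+(y_x^\top V^{-1}y_s)^2\le1+1/(2r).$$

Summing over $s$ gives $(1+\tau_x)r+\tau_x\le2r+1$, so $\tau_x\le1$.

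Take $a_s(x)=w(s)\,(x,1)^\top V^{-1}(s,1)$. Then $\sum_sa_s(x)(s,1)=(x,1)$ and $\sum_sa_s(x)^2/w(s)=\tau_x/w(x)$. ∎

## 3 Our Algorithm AnchorNash and Main Results

Part I removes all arms with mean below $\mu^*/2$ and estimates $\mu^*$ within a constant factor. Part II minimizes average regret on the remaining arms. The algorithm halts after round $T$, but in the analysis we let it run on, which only adds non-negative costs.

### 3.1 Part I: Anchoring via Clipped Estimates and Greedy Search

Take $S$ and $a_s$ from Lemma 2 with $w\equiv1$, and let $U$ be the uniform lottery on $S$. Since $|a_s(x^*)|\le1$ and all means are non-negative,

$$\mu(U)\ge\mu^*/(3d). \tag{4}$$

Part I runs in stages. Each stage has a fixed lottery $z$, its *anchor*. To *probe* an arm $x$, we offer the lottery $\frac12\delta_x+\frac12z$, realized by a fair coin, until the coin selects $x$. The probe returns half of the reward from that last pull. The analysis uses only the following property.

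> **(P)** Within a stage, probes return independent non-negative $\nu$-sub-Poisson values. A probe of $x$ has mean $f(x)=(\mu(x)+c_z)/2$, where $c_z\in[0,\mu(z)]$ does not depend on $x$. Each probe lasts at most two rounds in conditional expectation, and these rounds have $v_t\ge\mu(z)/2$.

Here $c_z=0$; Section 4 uses $c_z=\mu(z)$. Note that $F:=f(x^*)=\max f$ lies in $[\mu^*/2,\mu^*]$. Define

$$L_k=\ell+\log d+\max\{0,\log(T/k)\},\qquad \eta_k=\nu L_k/k,$$

and let $[a]_\tau$ denote the projection of $a$ onto $[-\tau,\tau]$.

**Algorithm 1 (AnchorNash, Part I).** Set $z=U$. For $k=1,2,4,\dots$, run stage $k$:

1. Probe each $s\in S$ exactly $k$ times, and let $Y_s$ be the average. Put $\hat f(x)=\sum_sa_s(x)Y_s$ and $b=\max_x\hat f(x)$.
2. If $b\ge10^6\eta_k$, go to Part II with
$$k_0=k,\qquad\sigma^2=5\nu b,\qquad\Gamma=200\sqrt{b\eta_k},\qquad\widetilde{\mathcal X}=\{x:\hat f(x)\ge b-\Gamma/4\}.$$
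3. For each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge1/d$, let $x_\tau$ maximize $\sum_s[a_s(x)]_\tau Y_s$ over $\mathcal X$. Let $A$ consist of $S$ and these arms.
4. Probe each arm of $A$ afresh $k$ times. Then make $dk$ further probes, each of an arm of $A$ with the largest current average in this step.
5. Let $z'$ be the empirical distribution of all probes in Step 4. Replace $z$ by $z^+=(z+z'+U)/3$.

Since $|A|\le4d$, stage $k$ makes at most $8dk$ probes. Let $k^*$ be the smallest $k\in\{1,2,4,\dots\}$ with $k\ge5\cdot10^6\kappa L_k$.

**Lemma 3.** There is an event $\mathcal G$, determined by Part I, with $\mathbb P(\mathcal G)\ge1-2k^*/T$, on which Part I stops with

$$k_0\le k^*,\qquad \mu^*/5\le b\le2\mu^*,\qquad x^*\in\widetilde{\mathcal X},\qquad \max_{x\in\widetilde{\mathcal X}}\Delta(x)\le\Gamma\le\mu^*/2.$$

The next lemma is the key to the pathwise guarantee. The term $\log d$, which reflects (4), decays exponentially once $k$ exceeds a constant multiple of $\kappa$, however many arms there are.

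**Lemma 4.** Condition on the history at the start of stage $k$, and suppose Steps 3–5 are run regardless of Step 2. Then

$$\mathbb E\log\frac{\mu^*}{\mu(z^+)}\le C\left(1+\sqrt{\frac{\kappa(\ell+\log d)}k}+e^{-k/(256\kappa)}\log d\right).$$

Both lemmas are proved in Appendix A.

### 3.2 Part II: Gap-Weighted Spanners and Shortlists

Let $D=d$ if $\ell<d$, and $D=1$ otherwise. Part II maintains estimates $g(x)$ of the gaps. It pulls arms directly, so $v_t=\mu(X_t)$.

**Algorithm 2 (AnchorNash, Part II).** Set $g\equiv0$ on $\widetilde{\mathcal X}$. For $k=k_0,2k_0,4k_0,\dots$, run phase $k$:

1. Put $\epsilon_k=\sigma\sqrt{\ell/k}$ and $w(x)=\epsilon_k/(\epsilon_k+g(x))$. Take $S$ and $a_s$ from Lemma 2 for $(\widetilde{\mathcal X},w)$.
2. Pull each $s\in S$ exactly $\lceil kw(s)\rceil$ times, with average reward $Y_s$. Put $\hat\mu(x)=\sum_sa_s(x)Y_s$.
3. Let $A$ consist of $D$ arms of $\widetilde{\mathcal X}$ with the largest values of $\hat\mu$, or of all arms if there are fewer.
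4. For $dk$ rounds, pull an arm of $A$ with the largest index $(R+\sigma\sqrt k)/j$. Here $j$ and $R$ are the arm's number of pulls and total reward in this step, and the index is $+\infty$ when $j=0$.
5. Let $\bar r$ be the average reward in Step 4. Replace $g(x)$ by the projection of $\bar r-\hat\mu(x)$ onto $[0,\Gamma]$.

**Lemma 5.** Condition on any outcome of Part I in $\mathcal G$. The expected sum of $\Delta(X_t)$ over the first $T$ rounds of Part II is at most

$$C\left(\sqrt{\nu\mu^*HT}+dk_0\mu^*+d\,\Gamma\log(2T)\right).$$

The proof is in Appendix B.

### 3.3 Main Result

**Theorem 1.** For every compact $\mathcal X\subset\mathbb R^d$, every horizon $T$, and all non-negative $\nu$-sub-Poisson rewards, AnchorNash satisfies

$$\mathrm{NR}_T\le\mathrm{PNR}_T\le C\left(\sqrt{\frac{\nu\mu^*H}{T}}+\frac{(\mu^*+\nu)\,d\log d}{T}\right).$$

*Proof.* We may assume $\kappa H\le T$, since otherwise the bound exceeds $\mu^*$. Put

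$$\Lambda=\sqrt{\kappa HT}+(1+\kappa)d\log d.$$

We must show that $\mathrm{PNR}_T\le C\mu^*\Lambda/T$. Call $\log(\mu^*/v_t)\ge0$ the *cost* of round $t$. From $1-e^{-y}\le\min\{1,y\}$ we get

$$\frac{\mathrm{PNR}_T}{\mu^*}\le\mathbb P(\mathcal G^c)+\frac1T\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t\le T}\log\frac{\mu^*}{v_t}\Big]. \tag{5}$$

*Length of Part I.* If $k^*>2\max\{1,\kappa\}$, then minimality of $k^*$ and the inequality $\log y\le\sqrt y$ give

$$k^*\le10^7\kappa L_{k^*/2}\le10^7\kappa\left(\ell+2\log d+\sqrt{T/(\kappa d)}\right).$$

Since $\kappa H\le\sqrt{\kappa HT}$, in all cases $dk^*\le C\Lambda$. Lemma 3 therefore gives $\mathbb P(\mathcal G^c)\le C\Lambda/T$.

*Cost of Part I.* On $\mathcal G$, only stages $k\le k^*$ are run. By (P) and (4), the first stage has expected cost at most $16d\log(6d)$. Given its starting history, stage $2k$ has expected cost at most $32dk\log(2\mu^*/\mu(z^+))$, where $z^+$ comes from stage $k$. Apply Lemma 4 and sum over the powers of two below $k^*$. The total expected cost is at most

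$$C\left(d\log d+dk^*+d\sqrt{\kappa(\ell+\log d)k^*}+\kappa d\log d\right)\le C\Lambda,$$

where we used $\kappa(\ell+\log d)\le k^*$.

*Cost of Part II.* On $\mathcal G$, every remaining arm has mean at least $\mu^*/2$, so a round costs at most $2\Delta(X_t)/\mu^*$. The first two terms of Lemma 5 thus contribute $O(\Lambda)$.

If $T\le d^8$, the third term contributes $O(d\log d)$, because $\Gamma\le\mu^*/2$. If $T>d^8$, we use $\Gamma\le200\sqrt{2\mu^*\nu L_1}$ to obtain

$$\frac{d\,\Gamma\log(2T)}{\mu^*}\le Cd\sqrt{\kappa(2d+\log T)}\,\log(2T)\le C\sqrt{\kappa T}\le C\Lambda.$$

Substituting these estimates into (5) completes the proof. ∎

Since $\mathrm{PNR}_T\le\mu^*$ and $\min\{\mu^*,y\}\le\sqrt{\mu^*y}$, Theorem 1 implies the simpler bound

$$\mathrm{PNR}_T\le C\left(\sqrt{\frac{\nu\mu^*d\min\{d,\log K\}}T}+\frac{\mu^*d\log d}T\right).$$

By the same argument, the last term can be dropped when $\mu^*\le\nu$. This includes rewards in $[0,\nu]$.

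**Computational Efficiency of AnchorNash.** For finite $\mathcal X$, the search in Lemma 2 takes polynomial time when started from a greedily chosen basis [BMV23]. It is called once in Part I and once per phase of Part II. The remaining steps consist of sampling, averaging and sorting.

## 4 Extension of AnchorNash to Convex Arm Sets

Suppose that every point of $\operatorname{conv}(\mathcal X)$ can be pulled and has a non-negative $\nu$-sub-Poisson reward with mean $\langle x,\theta^*\rangle$. We call this the *convex model*. It covers every compact convex arm set, and for a polytope we may take $\mathcal X$ to be the set of vertices. In this model lotteries are unnecessary.

**Theorem 2.** In the convex model, a deterministic version of AnchorNash satisfies

$$\mu^*-\mathbb E\prod_{t=1}^T\langle X_t,\theta^*\rangle^{1/T}\le C\left(\sqrt{\frac{\nu\mu^*H}{T}}+\frac{(\mu^*+\nu)\,d\log d}{T}\right).$$

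*Proof.* Let $\bar z$ be the barycenter of the anchor. Implement a probe of $x$ as a single pull of $(x+\bar z)/2$, and return its reward. Property (P) holds with $c_z=\mu(z)$, and Part II is unchanged. The proof of Theorem 1 therefore applies, now with $v_t=\langle X_t,\theta^*\rangle$ in every round. ∎

## 5 Matching Lower Bounds

**Theorem 3.** Let $2\le d\le K\le\infty$, $T\ge1$ and $\nu,\bar\mu>0$. For each bound below there is a set of at most $K$ arms in $\mathbb R^d$ on which every algorithm satisfies that bound for some $\nu$-sub-Poisson instance with $\mu^*\le\bar\mu$:

(a) $\mathrm{AR}_T\ge c\min\{\bar\mu,\sqrt{\nu\bar\mu H/T}\}$;

(b) $\mathrm{PNR}_T\ge c\min\{\bar\mu,(\bar\mu+\nu)d\log d/T\}$.

If $\bar\mu\le\nu$, the rewards can be taken in $\{0,\nu\}$, and both bounds also hold in the convex model.

Theorems 1 and 3 give the minimax rate stated in the abstract, where $\mu^*$ is read as an upper bound on the optimal mean. Theorem 3 also shows that Theorem 2 is tight when $\bar\mu\le\nu$.

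Part (a) uses two lemmas, proved in Appendix C.

**Lemma 6.** There is a universal $c_0>0$ with the following property. For all $2\le d\le K$, there is a finite set $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|\le K$ on which the constant function $1$ is linear. Moreover, for every $\epsilon>0$ there is a random linear function $\phi$ such that:

- $|\phi|\le\epsilon$ on $\mathcal X$, and the best arm exceeds every other arm by at least $\epsilon/7$;
- a learner that observes $\phi(x)+N(0,1)$ at no more than $c_0H/\epsilon^2$ adaptively chosen points of $\operatorname{conv}(\mathcal X)$ names the best arm with probability at most $3/4$.

**Lemma 7.** From independent $N(a,1)$ samples with unknown $|a|\le1/2$, one can generate a coin with success probability exactly $1/2+a/6$, using at most four samples in expectation.

*Proof of Theorem 3.* (a) Apply Lemma 6 with

$$\epsilon=\min\Big\{\tfrac12,\sqrt{c_0H\nu/(32T\bar\mu)}\Big\},\qquad \mu(x)=\bar\mu\Big(\tfrac12+\tfrac{\phi(x)}6\Big).$$

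A Gaussian learner can simulate a pull of $x$ as follows. It tosses a $\mathrm{Poisson}(\bar\mu/\nu)$ number of coins from Lemma 7 with $a=\phi(x)$, and returns $\nu$ times the number of successes. The reward is distributed as $\nu\cdot\mathrm{Poisson}(\mu(x)/\nu)$. If $\bar\mu\le\nu$, a $\mathrm{Bernoulli}(\bar\mu/\nu)$ number of coins gives rewards in $\{0,\nu\}$ instead.

Simulate the bandit algorithm and output $X_t$ for a uniformly random $t$. In the convex model, output a random arm of $\mathcal X$ with expectation $X_t$. The expected gap of the output is the expected average regret.

The simulation uses at most $4T\bar\mu/\nu$ samples in expectation, so it exceeds $c_0H/\epsilon^2$ samples with probability at most $1/8$. By Lemma 6, the output is suboptimal with probability at least $1/8$. Hence $\mathrm{AR}_T\ge\bar\mu\epsilon/336$ for some $\phi$.

(b) Take the arms $e_1,\dots,e_d$ and $\theta^*=\bar\mu e_J$, with $J$ uniform. Let $\rho=\min\{1,\bar\mu/\nu\}$. Arm $e_J$ pays $\bar\mu/\rho$ with probability $\rho$, and all other rewards are zero. Each reward is constant or lies in $\{0,\nu\}$, so it is $\nu$-sub-Poisson.

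Couple the actual run with a run in which all rewards are zero. The lotteries $p_t$ of the latter are independent of $J$. Let $t_0=\min\{T,\lceil d/(6\rho)\rceil\}$. The two runs choose the same first $t_0$ lotteries, except with probability at most $(t_0-1)\rho/d\le1/6$. By Markov's inequality, $t_0^{-1}\sum_{t\le t_0}p_t(e_J)\le3/(2d)$ with probability at least $1/3$.

When both events occur, AM–GM gives $\prod_tv_t^{1/T}\le\bar\mu(3/(2d))^{t_0/T}$. Thus, for some $J$,

$$\mathrm{PNR}_T\ge\frac{\bar\mu}6\left(1-e^{-(t_0/T)\log(2d/3)}\right).$$

This proves (b), because $\bar\mu/\rho=\max\{\bar\mu,\nu\}$. In the convex model with $\bar\mu\le\nu$, let the point $x$ pay $\nu$ with probability $\rho x_J$. The same argument applies, with $p_t(e_J)$ replaced by the $J$th coordinate of the barycenter of $p_t$. ∎

## 6 Conclusion and Future Work

We have determined the minimax pathwise Nash regret of sub-Poisson linear bandits up to universal constants. Its leading term equals the minimax rate of average regret, so the stronger fairness requirement costs at most an additive term of order $(\mu^*+\nu)d\log d/T$.

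We proved this additive term necessary for pathwise regret. We have not determined the best additive term for the usual Nash regret, or for the convex model when $\nu\ll\mu^*$. Pathwise guarantees for arm sets that change over time are another natural direction.

## Appendix A. Analysis of Part I: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Condition on the start of stage $k$ and write $\eta=\eta_k$. For a fixed vector $\alpha$ with $|\alpha|\le1$, Lemma 1(a) applies to $\sum_s\alpha_s(Y_s-f(s))$ with $V=\mu^*/k$ and $\gamma=1/k$. Take $u=6L_k$. Use a union bound over the vectors $(a_s(x))_s$ if $\ell<d$, and over the net (3) if $\ell=d$. With probability at least $1-k/T$,

$$\sup_x|\hat f(x)-f(x)|\le\varepsilon:=10\sqrt{\mu^*\eta}+12\eta\le\mu^*/4+112\eta.$$

Let $\mathcal G$ be the event that this holds in every executed stage $k\le k^*$. Then $\mathbb P(\mathcal G^c)\le2k^*/T$. On $\mathcal G$, each such stage satisfies

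$$\mu^*/4-112\eta\le b\le5\mu^*/4+112\eta.$$

At $k=k^*$ we have $\mu^*\ge5\cdot10^6\eta$, so Part I stops by that stage.

At the stopping stage, $\eta\le10^{-6}b$. It follows that $\mu^*/5\le b\le2\mu^*$, that $\Gamma\le b/5\le\mu^*/2$, and that $\varepsilon\le25\sqrt{b\eta}=\Gamma/8$. Hence $\hat f(x^*)\ge b-2\varepsilon\ge b-\Gamma/4$, so $x^*$ survives. Every surviving arm has $F-f(x)\le\Gamma/4+2\varepsilon\le\Gamma/2$, which means $\Delta(x)\le\Gamma$. ∎

*Proof of Lemma 4.* Write $\ell'=\ell+\log d$. Fix one of the clipping levels $\tau$ and put $y=\tau F/16$. Call an arm $x$ *heavy* if $f(x)\ge y$. We prove three claims.

*Claim 1. Except with probability $C\tau\kappa\ell'/k$, the values of $f$ on the heavy arms of $A$ sum to at least $F/16$.*

Let $W$ be the sum of $f$ over the heavy arms of $S$. The claim is immediate if $W\ge F/16$, so suppose $W<F/16$. Since $|a_s(x)-[a_s(x)]_\tau|\le\min\{1,a_s(x)^2/\tau\}$, the clipping bias satisfies

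$$\Big|f(x)-\sum_s[a_s(x)]_\tau f(s)\Big|\le W+y/\tau\le F/8\quad\text{for all }x.$$

Now consider the noise $Z(x)=\sum_s[a_s(x)]_\tau(Y_s-f(s))$.

If $\ell<d$, note that $\sum_s[a_s(x)]_\tau^2f(s)\le\tau^2W+y\le\tau F/8$. Apply Lemma 1(a) with $V=\tau F/(8k)$, $\gamma=\tau/k$ and $u=kF/(64\nu\tau)$. The resulting deviation is below $F/8$, so

$$\mathbb P\{\sup_x|Z(x)|>F/8\}\le\min\{1,e^{\ell'-u}\}\le\ell'/u\le C\tau\kappa\ell'/k.$$

If $\ell=d$, then Cauchy–Schwarz and $d\tau\ge1$ give

$$\mathbb E\sup_xZ(x)^2\le\sum_s\mathrm{Var}(Y_s)\le\frac\nu k(W+3dy)\le\frac{\nu d\tau F}{4k}.$$

Markov's inequality yields the same probability bound.

Outside the exceptional event, the clipped estimator is uniformly within $F/4$ of $f$. Its maximizer therefore has $f(x_\tau)\ge F/2$, which proves the claim.

*Claim 2. Given the conclusion of Claim 1, the values observed in Step 4 sum to at least $dky/2$, except with probability $e^{-k/(256\kappa)}$.*

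Draw in advance an independent sequence of probe values for each arm of $A$. By Lemma 1(b), the probability that every heavy arm has running average at most $y/2$ at some sample count $j\ge k$ is at most

$$\prod_{x\in A\text{ heavy}}e^{-kf(x)/(8\nu)}\le e^{-kF/(128\nu)}\le e^{-k/(256\kappa)}.$$

Otherwise, every greedy probe goes to an arm whose current average exceeds $y/2$. Consider an arm probed $N>k$ times in total. Just before its last probe it had collected at least $(N-1)y/2\ge(N-k)y/2$. All values are non-negative, so summing over the arms proves the claim.

*Claim 3. Let $G$ be the sum of $f$ over the probes of Step 4, and let $G_0=dky\tau^2/4$. The probability that $G\le G_0$ while the observed values sum to at least $dky/2$ is at most $C\tau\kappa/k$.*

Sum the centered observations, stopping just before the running sum of $f$ would exceed $G_0$. This martingale has second moment at most $\nu G_0$. On the event in question it is at least $dky/4$. Chebyshev's inequality bounds the probability by

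$$\frac{16\nu G_0}{(dky)^2}=\frac{64\nu\tau}{dkF}\le\frac{C\tau\kappa}k.$$

*Conclusion.* Step 4 makes at most $5dk$ probes. So $G>G_0$ implies $f(z')\ge\tau^3F/320$, and then

$$\mu(z^+)\ge\tfrac13(\mu(z)+\mu(z'))\ge\tfrac23f(z')\ge\tau^3\mu^*/960.$$

Write $X=\log(\mu^*/\mu(z^+))$. Taking $\tau=2^{-i}$, the three claims give, for $0\le i\le\log_2d$,

$$\mathbb P\{X>\log960+3i\log2\}\le C2^{-i}\kappa\ell'/k+e^{-k/(256\kappa)}.$$

For larger $i$ this probability is zero, since (4) gives $X\le\log(9d)$. Summing over $i$, and using $\min\{1,p\}\le\sqrt p$ for the first term, proves the lemma. ∎

## Appendix B. Analysis of Part II: Proof of Lemma 5

Condition on an outcome of Part I in $\mathcal G$. Lemma 3 and the stopping rule give

$$\nu\mu^*\le\sigma^2\le10\nu\mu^*,\qquad \epsilon_k\le\mu^*/2\ \text{ for }k\ge k_0,\qquad\Gamma\le\mu^*/2.$$

**Lemma 8.** Given $A$, the expected cumulative regret of Step 4 relative to the best arm of $A$ is at most $8\sigma d\sqrt k+d\Gamma$.

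*Proof.* Let $B=\sigma\sqrt k$, let $M$ be the largest mean in $A$, and put $\delta_x=M-\mu(x)$. Draw the reward sequences in advance. Let $\xi=(M-\inf_j(R_j+B)/j)_+$, where $R_j$ are the partial sums of a best arm. Lemma 1(b) gives $\mathbb P\{\xi>u\}\le e^{-2uB/\sigma^2}$, so $\mathbb E\xi\le\sigma/(2\sqrt k)$. Arms with $\delta_x\le\max\{2\xi,\sigma/\sqrt k\}$ therefore contribute at most $2\sigma d\sqrt k$ in expectation.

Any other arm $x$ is never pulled again once its index falls below $M-\delta_x/2$. It is thus pulled at most $N_x$ times, where $N_x$ is the first time the random walk with increments $M-\delta_x/2-r$ exceeds $B$. Here $r$ ranges over the rewards of $x$, so the increments have mean $\delta_x/2$.

Lorden's inequality [Lor70] states that a walk with i.i.d. increments $Z$ of positive mean overshoots any level $B\ge0$ by at most $\mathbb EZ_+^2/\mathbb EZ$ in expectation. Together with Wald's identity, it gives

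$$\delta_x\,\mathbb EN_x\le2B+\delta_x+4\sigma^2/\delta_x\le6\sigma\sqrt k+\Gamma\quad\text{whenever }\delta_x>\sigma/\sqrt k.$$

Sum over the at most $d$ arms. ∎

*Proof of Lemma 5.* For a non-negative function $h$ on $\widetilde{\mathcal X}$, define

$$\|h\|=h(x^*)+\sup_{|A'|\le D}\frac1D\sum_{x\in A'}h(x).$$

This functional is monotone, subadditive and positively homogeneous. It satisfies $\|1\|\le2$, and $\sum_{s\in S}h(s)\le3d\|h\|$ whenever $|S|\le3d$.

At the start of phase $k$, let

$$E(x)=\big(|g(x)-\Delta(x)|-\Delta(x)/2\big)_+,\qquad\Phi_k=\mathbb E\|E\|.$$

Then $g\le\frac32\Delta+E$ and $\Delta\le2g+2E$. Write $\epsilon=\epsilon_k$.

*Estimation error.* Condition on the start of the phase. For $|\alpha|\le1$, put $Z_\alpha=\sum_s\alpha_s\sqrt{w(s)}(Y_s-\mu(s))$. Since $w\ge\epsilon/\mu^*$, Lemma 1(a) applies with $V=\mu^*/k$ and $\gamma=\sqrt{\mu^*/\epsilon}/k$. Using $\nu\ell/k\le\epsilon^2/\mu^*$, we obtain

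$$\mathbb P\{|Z_\alpha|>3t\epsilon\}\le2e^{-\ell t}\quad\text{for }t\ge1.$$

By Lemma 2, $\zeta(x):=w(x)(\hat\mu(x)-\mu(x))^2$ equals $Z_\alpha^2$ for some such $\alpha$.

If $\ell<d$, integrating the tail gives $\mathbb E(\zeta(x)-9\epsilon^2)_+\le72\epsilon^2e^{-\ell}$ for each of the at most $de^\ell$ arms. If $\ell=d$, then (3) gives $\mathbb P\{\sup\zeta>36t^2\epsilon^2\}\le2e^{(5-t)d}$. In both cases $\mathbb E\|\zeta\|\le C\epsilon^2$.

By AM–GM,

$$|\hat\mu-\mu|=\sqrt{(\zeta/\epsilon)(\epsilon+g)}\le5\zeta/\epsilon+(\epsilon+g)/20.$$

Hence $h:=(|\hat\mu-\mu|-\Delta/2)_+$ is at most $5\zeta/\epsilon+\epsilon+E/20$, and

$$\mathbb E\|h\|\le C\epsilon+\Phi_k/20. \tag{6}$$

*The shortlist.* If $x^*\notin A$, then $|A|=D$ and each $x\in A$ has $\hat\mu(x)\ge\hat\mu(x^*)$. This gives $\Delta(x)\le\Delta(x)/2+h(x)+h(x^*)$. Averaging over $A$ shows that $\min_A\Delta\le2\|h\|$, which also holds when $x^*\in A$.

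Let $\bar\Delta$ be the average gap of the arms pulled in Step 4. Lemma 8 and the bound on the reward variances give

$$\mathbb E\bar\Delta\le2\mathbb E\|h\|+8\epsilon+\Gamma/k,\qquad \mathbb E|\bar r-\mu^*|\le\mathbb E\bar\Delta+\epsilon. \tag{7}$$

*Contraction.* Projection onto $[0,\Gamma]$ cannot increase the distance to $\Delta(x)$. So the error function of the next phase is at most $h+|\bar r-\mu^*|$. By (6) and (7),

$$\Phi_{2k}\le5\mathbb E\|h\|+C(\epsilon_k+\Gamma/k)\le\Phi_k/4+C(\epsilon_k+\Gamma/k). \tag{8}$$

*Regret.* Since $w\Delta\le2\epsilon+2E$, the gaps in Step 2 sum to at most

$$\sum_{s\in S}(kw(s)+1)\Delta(s)\le6dk(\epsilon+\|E\|)+3d\Gamma.$$

Together with (6) and (7), this bounds the expected regret of phase $k$ by $Cd(k\Phi_k+k\epsilon_k+\Gamma)$.

Phase $k$ lasts at least $dk$ rounds, so only phases with $k\le\max\{k_0,2T/d\}$ matter. Multiplying (8) by $2k$ and summing over these phases gives

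$$\sum_kk\Phi_k\le2k_0\Phi_{k_0}+C\sum_k(k\epsilon_k+\Gamma).$$

Finally, $\Phi_{k_0}\le\mu^*$, there are $O(\log(2T))$ phases, and $d\sum_kk\epsilon_k\le dk_0\mu^*+C\sigma\sqrt{HT}$. The lemma follows. ∎

## Appendix C. Proofs of Lemmas 6 and 7

Fix $\delta=1/1152$ and $\alpha=\delta/8$. Let $q$ and $m$ be integers with $16q/\delta\le m\le q^4$, and let $N=\lceil e^q\rceil$. The notation $o(1)$ refers to $q\to\infty$, uniformly in all other parameters.

### C.1 Supporting Lemmas

**Lemma 9.** For large $q$ there are unit vectors $u_1,\dots,u_N\in\mathbb R^m$ such that:

(a) $|\langle u_i,u_j\rangle|\le\sqrt{6q/m}\le1/2$ for $i\ne j$;

(b) for every matrix $0\preceq M\preceq I_m$ with $\operatorname{tr}M\le\alpha m$, at most $Ne^{-q/4}$ indices satisfy $u_i^\top Mu_i>\delta$.

*Proof.* Draw the vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, (a) fails with probability at most $N^2e^{-3q}=o(1)$.

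For (b), fix $M$ and let $g$ be a standard Gaussian vector. Then

$$\mathbb Ee^{mu_i^\top Mu_i/4}=\mathbb Ee^{\sqrt{m/2}\,\langle M^{1/2}g,u_i\rangle}\le\mathbb Ee^{g^\top Mg/4}=\det(I_m-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$

Hence $\mathbb P\{u_i^\top Mu_i>\delta/2\}\le e^{-\delta m/16}\le e^{-q}$. By Hoeffding's inequality, more than $Ne^{-q/4}$ indices have this property with probability at most $\exp(-e^{q/2}/2)$.

The admissible matrices contain a $\delta/2$-net in operator norm of size at most $(1+4/\delta)^{m^2}=e^{O(q^8)}$. A union bound over this net finishes the proof. ∎

Consider the following *one-block experiment*. A parameter $\vartheta\sim N(v,I_m)$ is drawn. A learner makes $n$ adaptive queries $z_t\in\mathbb R^m$ with $\sum_t|z_t|^2\le\alpha m$, and observes $Y_t=\langle z_t,\vartheta\rangle+N(0,1)$. Let $Q_0$ be the law of the transcript when $v=0$, and let $Q_i$ be its law when $v=12\sqrt q\,u_i$. Put $\bar Q=N^{-1}\sum_iQ_i$, and let $I$ denote the uniform index under $\bar Q$. The filtration $\mathcal F_t$ includes the learner's internal randomness from time $0$.

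**Lemma 10.** (a) Under $\bar Q$, every guess $\hat I$ of $I$ is correct with probability at most $\sqrt2\,e^{-q/16}$.

(b) If $m=q^4$, the total variation distance between $\bar Q$ and $Q_0$ is $o(1)$.

*Proof.* Let $\Sigma_t=(I_m+\sum_{j\le t}z_jz_j^\top)^{-1}$, and define

$$p_t=\frac{\Sigma_{t-1}z_t}{\sqrt{1+z_t^\top\Sigma_{t-1}z_t}},\qquad W_t=\frac{Y_t-z_t^\top\Sigma_{t-1}\sum_{j<t}z_jY_j}{\sqrt{1+z_t^\top\Sigma_{t-1}z_t}}.$$

For fixed $v$, the posterior of $\vartheta$ after $t$ queries is $N(\Sigma_t(v+\sum_{j\le t}z_jY_j),\Sigma_t)$. So $W_t$ has law $N(\langle p_t,v\rangle,1)$ given $\mathcal F_{t-1}$. By the Sherman–Morrison formula,

$$M_t:=\sum_{j\le t}p_jp_j^\top=I_m-\Sigma_t\preceq I_m.$$

Also $\operatorname{tr}M_t\le\alpha m$, because $|p_j|\le|z_j|$.

(a) Let $\tau_i$ be the last $t\le n$ with $u_i^\top M_tu_i\le\delta$. It is a stopping time, because $M_t$ is predictable and increasing. With $v=12\sqrt q\,u_i$, the likelihood ratio of $Q_i$ to $Q_0$ on $\mathcal F_{\tau_i}$ is

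$$\exp\sum_{t\le\tau_i}\Big(\langle p_t,v\rangle W_t-\tfrac12\langle p_t,v\rangle^2\Big).$$

Its square is the corresponding ratio for $2v$, multiplied by $\exp(v^\top M_{\tau_i}v)$. Its second moment under $Q_0$ is therefore at most $e^{144q\delta}=e^{q/8}$.

The event $\mathcal E_i=\{\tau_i<n\}\cup\{\hat I=i\}$ belongs to $\mathcal F_{\tau_i}$. Lemma 9(b), applied to $M_n$, gives

$$N^{-1}\sum_iQ_0(\mathcal E_i)\le e^{-q/4}+1/N\le2e^{-q/4}.$$

By Cauchy–Schwarz, $N^{-1}\sum_iQ_i(\mathcal E_i)\le\sqrt{2e^{q/8-q/4}}$, as claimed.

(b) A query $z$ can be simulated by $R$ queries $z/\sqrt R$ without changing $\sum_t|z_t|^2$. By data processing, we may therefore assume that all $|z_t|$ are as small as we wish.

Let $a,a'\in[-1,1]$ be i.i.d. The divergence of the mixture $\mathbb E\,N(a,1)$ from $N(0,1)$ satisfies

$$\mathrm{KL}\le\chi^2=\mathbb Ee^{aa'}-1\le(\mathbb Ea)^2+\sup a^4.$$

Put $\bar v_t=\mathbb E_{\bar Q}[v\mid\mathcal F_t]$. The chain rule gives

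$$\mathrm{KL}(\bar Q\|Q_0)\le\mathbb E_{\bar Q}\sum_t\langle p_t,\bar v_{t-1}\rangle^2+(144q)^2\,\mathbb E_{\bar Q}\sum_t|z_t|^4.$$

The last term tends to zero as $R\to\infty$. Since $p_t$ is predictable and $\bar v_t$ is a martingale, Jensen's inequality bounds the first term by $\mathbb E\,\bar v_n^\top M_n\bar v_n\le\mathbb E|\bar v_n|^2$.

Let $I'$ be drawn from the posterior of $I$. Part (a) applies to this guess, and with Lemma 9(a) it yields

$$\mathbb E|\bar v_n|^2=144q\,\mathbb E\langle u_I,u_{I'}\rangle\le144q\left(\sqrt2e^{-q/16}+\sqrt{6/q^3}\right)=o(1).$$

Pinsker's inequality concludes the proof. ∎

### C.2 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $q=\lfloor\delta\ell/32\rfloor$, and let $q_0$ be a sufficiently large universal constant. Write $n$ for the number of queries.

*Case $q<q_0$.* Here $H=O(d)$. Take $\mathcal X=\{e_1,\dots,e_d\}$ and $\phi(x)=\epsilon x_J$, with $J$ uniform. The KL divergences from the experiment with $\phi=0$ to the $d$ alternatives sum to at most $n\epsilon^2/2$. By Pinsker's inequality, the success probability is at most $1/d+\sqrt{n\epsilon^2/(4d)}$. This is at most $3/4$ for $n\le d/(4\epsilon^2)$.

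*Case $q\ge q_0$.* Put $m=\min\{q^4,d-1\}$, which is at least $16q/\delta$, and $B=\lfloor(d-1)/m\rfloor$. Reserve one coordinate, and form $B$ blocks of size $m$ from the others. Arm $(j,i)$ has reserved coordinate $1$, the vector $u_i$ in block $j$, and zeros elsewhere. There are $BN\le de^q\le de^{\ell-1}\le K$ arms.

Let $g_1,\dots,g_B$ be independent standard Gaussian vectors, each conditioned on $\max_i|\langle u_i,g_j\rangle|\le2\sqrt q$. For a single block, this conditioning changes the law by at most $2Ne^{-2q}=o(1)$ in total variation. Draw $(J,I)$ uniformly and set

$$\phi(x)=s\sum_{j=1}^B\big\langle x^{(j)},\,g_j+12\sqrt q\,u_I\mathbf 1\{j=J\}\big\rangle,\qquad s=\frac\epsilon{14\sqrt q},$$

where $x^{(j)}$ is the $j$th block of $x$. Then $|\phi|\le\epsilon$ on $\mathcal X$. Arm $(J,I)$ has value at least $10s\sqrt q$, and every other arm has value at most $8s\sqrt q$. This gives the required gap.

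Suppose $n\le\alpha mB/(4s^2)$, and let $V_j=s^2\sum_t|x_t^{(j)}|^2$. Every point of $\operatorname{conv}(\mathcal X)$ has $\sum_j|x^{(j)}|^2\le1$, so $\sum_jV_j\le\alpha mB/4$.

Fix $J=j$. Treat the other blocks as internal randomness, and halt the learner just before $V_j$ would exceed $\alpha m$, padding with zero queries. Up to $o(1)$ in total variation, this is a one-block experiment. By Lemma 10(a), the probability of naming the best arm while $V_J\le\alpha m$ is $o(1)$.

It remains to bound $\mathbb P\{V_J>\alpha m\}$. It is zero if $B=1$. If $B\ge2$, then $m=q^4$. Let $\mathbb P_0$ be the law of the experiment without the term involving $u_I$. The halted transcript determines whether $V_j>\alpha m$, so Lemma 10(b) gives

$$\mathbb P\{V_J>\alpha m\}\le\frac1B\sum_j\mathbb P_0\{V_j>\alpha m\}+o(1)\le\frac14+o(1).$$

The success probability is thus below $3/4$ when $q_0$ is large. Finally, $mB\ge d/4$, so

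$$\frac{\alpha mB}{4s^2}=\frac{49\alpha mBq}{\epsilon^2}\ge\frac{c_0H}{\epsilon^2}.\qquad∎$$

*Proof of Lemma 7.* We construct a bounded unbiased estimator of $a$ by conditioning in a sequential experiment, following Blackwell [Bla47]. Interpolate the partial sums of the samples with independent Brownian bridges. This gives a Brownian motion $S_t$ with drift $a$. Let $\tau=\inf\{t\ge1:|S_t|\le t\}$, and define

$$W=\begin{cases}S_1&\text{if }|S_1|\le1,\\[2pt] \operatorname{sign}(S_1)\Big(1+\sqrt{\pi(\tau-1)/(2\tau)}\Big)&\text{otherwise.}\end{cases}$$

On the event $S_1>1$, write $z=S_1-1$, $u=\tau-1$ and $\gamma=1-a\ge1/2$. By the first-passage density of Brownian motion with drift, $(z,u)$ has joint density

$$\frac{e^{-(z+\gamma)^2/2}}{\sqrt{2\pi}}\cdot\frac{z\,e^{-(z-\gamma u)^2/(2u)}}{\sqrt{2\pi u^3}}.$$

Given $u$, the density of $z$ is proportional to $ze^{-z^2(1+1/u)/2}$. It does not depend on $a$, and its mean is $\sqrt{\pi u/(2(1+u))}$. So on this event $W$ is the conditional mean of $S_1$ given $\tau$. The event $S_1<-1$ is symmetric. Therefore $\mathbb EW=\mathbb ES_1=a$.

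Since $|W|<3$, we can toss a coin with success probability $1/2+W/6$, and its unconditional success probability is $1/2+a/6$. The mean passage time from distance $z$ is $z/\gamma\le2z$. Hence the expected number of samples is

$$\mathbb E\lceil\tau\rceil\le2+2\,\mathbb E(|S_1|-1)_+\le4.\qquad∎$$
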